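\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\rdet}{\rho_{\mathrm{det}}}
\newcommand{\rrand}{\rho_{\mathrm{rand}}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ON}{\mathit{ON}}

\title{Online Markov Decoding:\\ Optimal Dependence on Latency, Order and Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to an absolute constant, the loss incurred by deterministic online decoding of a Markov chain model with order $n$, diameter $\Delta$ and latency $L$. Write $D=\Delta+n-1$. For every $L\ge D$, the optimal competitive ratio is $1+\Theta(D/(L+1-D))$. The best earlier guarantees were off by an unbounded factor, of order $\min\{D,\log(L/D)\}$, in the excess over $1$. When $L/D$ is large, we place the coefficient of $D/L$ between $4/e\approx1.47$ and $7/4$. Both ends are new even for fully connected first order models, where the known range was $[1,4]$. Our main algorithm takes the same amortized time per observation as the Viterbi algorithm. We also find the exact deterministic ratio whenever $L+1-D$ divides $D$, and the exact randomized ratio for all parameters.
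\end{abstract}

\section{Introduction}
Hidden Markov models \cite{Rab}, conditional random fields \cite{LMP} and their relatives are standard tools for labeling text, speech and biological sequences. In a model of order $n$, finding a most probable labeling of $T$ observations amounts to solving
\begin{equation}\label{eq:obj}
\max_{y_1,\dots,y_T}\ \sum_{t=1}^T R_t(y_t\mid y_{t-n},\dots,y_{t-1})
\end{equation}
over the paths of a transition graph. The rewards $R_t$ encode the observations and are normalized to be non-negative. The Viterbi algorithm \cite{Vit} solves \eqref{eq:obj}, but its first label may depend on the last observation. A decoder with \emph{latency} $L$ must instead output $y_t$ having seen only $R_1,\dots,R_{t+L}$. We ask how much reward this restriction costs.

One line of work outputs a label once all surviving Viterbi paths agree on it \cite{SBV,BR}. This is exact, but the wait can be arbitrarily long. Narasimhan, Viola and Shilman \cite{NVS} trade latency against the uncertainty of a label. Worst case guarantees at a fixed latency go back to the benefit task systems of Jayram, Kimbrel, Krauthgamer, Schieber and Sviridenko \cite{JKKSS}. These correspond to fully connected first order models, and the use of discounting, resets and random offsets for this problem originates there. Bampis, Escoffier, Schewior and Teiller \cite{BEST} obtained the tight ratio $4$ for a related multistage problem with one step of lookahead.

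The closest work is that of Garg and Pichkhadze \cite{GP}, who treat every order $n$ and every diameter $\Delta$ of the transition graph. Their bounds involve the \emph{effective diameter} $D=\Delta+n-1$. Their deterministic algorithms, Peek Search and Peek Reset, have competitive ratios at most
\begin{equation}\label{eq:old}
\rho_{\mathrm{PS}}=\frac{L+1}{L+1-D}\left(\frac{L+1}{D}\right)^{D/(L+1-D)}
\qquad\text{and}\qquad
\rho_{\mathrm{PR}}=1+\frac{2D(D+1)}{L+1-8D},
\end{equation}
for $L\ge D$ and $L\ge 8D$ respectively. For large $L/D$, these exceed $1$ by about $(D/L)\ln(L/D)$ and $2D(D+1)/L$, whereas their deterministic lower bound exceeds $1$ by about $D/L$. In the randomized setting they prove the upper bound $1+D/(L+1-D)$ and the lower bound $1+n/L$, which agree only if $D=1$. This leaves open the order of magnitude of the deterministic loss, and whether randomization improves its leading term. We answer both questions.

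\subsection*{Our contributions}
We give a deterministic algorithm, \emph{Peek Splice}, with ratio $1+7D/(4L+4-11D)$. Like the reset algorithms of \cite{JKKSS,GP}, it changes course at times when doing so is cheap. The new ingredient is the price of a change. Peek Reset uses the largest reward available in a step, and such rewards need not lie on a common path. We use the increments of the offline optimum over prefixes of the input, which add up to the optimum exactly. (The prefix optimum is the best value of the work function, familiar from task systems \cite{BLS}.) Decoding then reduces to choosing cheap entries in a single stream of numbers, and we solve that problem with a linear potential.

We also prove three lower bounds, each valid for all $n$ and $\Delta$. The first matches the randomized algorithm of \cite{GP} exactly. The second shows that determinism multiplies the leading term of the loss by at least $4/e$. Hence the leading term of Peek Splice is within a factor $7e/16<1.19$ of optimal. The third shows that $\rho_{\mathrm{PS}}$ is exactly optimal for an infinite family of short latencies.

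\begin{table}[t]
\centering\small
\caption{Bounds on the optimal competitive ratio, with $m=L+1-D$. The first two rows show leading terms as $L/D\to\infty$.}\label{tab:summary}
\medskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\toprule
 & Previous \cite{GP} & This paper\\
\midrule
Deterministic, upper bound & $1+\min\{\ln\frac LD,\ 2D+2\}\cdot\frac DL$ & $1+\frac74\cdot\frac DL$\\
Deterministic, lower bound & $1+\frac DL$ & $1+\frac4e\cdot\frac DL$\\
Deterministic, lower bound if $D=km$ & $1+\frac DL\big(1+\frac{D+L-1}{(D+L-1)^2+D}\big)$ & $\frac{(k+1)^{k+1}}{k^k}$ (exact)\\
Randomized, lower bound & $1+\frac nL$ & $1+\frac Dm$ (exact)\\
\bottomrule
\end{tabular}
\end{table}

\section{Overview of our results}\label{sec:overview}
We use the model of \cite{GP}, with time-varying rewards. Intervals $[a,b]$ of times or indices consist of integers, and $z^+=\max\{z,0\}$. The allowed transitions form a directed graph on a finite state set $K$. Its diameter is the least $\Delta\ge1$ such that every state can be reached from every state by a walk of exactly $\Delta$ transitions.\footnote{The definition in \cite{GP} says ``at most $\Delta$'', but the proofs there need to meet a given path at a given time, as do ours. The two readings agree if every state has a self-loop. The graphs in our lower bounds have diameter $\Delta$ under both.} A \emph{path} is a walk $y_1,y_2,\dots$ that continues a fixed initial history $y_{1-n},\dots,y_0$. Rewards are arbitrary non-negative numbers, and we put $R_t\equiv0$ for $t>T$. A decoder may retain information about earlier rewards.

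Let $\OPT$ be the value of \eqref{eq:obj}, and let $\ON$ be the reward of the decoder's path $\hat y$. The decoder has \emph{competitive ratio} at most $\rho$ if $\OPT\le\rho\cdot\ON$ on every input. For a randomized decoder, the input is fixed in advance and $\ON$ is replaced by its expectation. Given $n,\Delta,L$, we write $\rdet$ and $\rrand$ for the best deterministic and randomized ratios, in the worst case over all finite graphs of diameter $\Delta$. Throughout,
\[
D=\Delta+n-1,\qquad m=L+1-D,\qquad \theta_k=\frac{k^k}{(k+1)^{k+1}}.
\]
Moving onto another path can forfeit $D$ rewards, so $m$ counts the visible steps that remain after such a move. Table~\ref{tab:summary} lists our bounds. Together they give the following statement.

\begin{theorem}\label{thm:main}
Let $n,\Delta\ge1$. If $L<D$, no decoder has a finite worst case ratio. If $L\ge D$, then
\[
1+\frac Dm\ =\ \rrand\ \le\ \rdet\ \le\ 1+\frac72\cdot\frac Dm .
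\]
If $L\ge3D$, then moreover
\[
1+\frac4e\cdot\frac{D}{L+2D}\ \le\ \rdet\ \le\ 1+\frac74\cdot\frac{D}{L+1-\frac{11}4D}.
\]
If $D=km$ for an integer $k\ge1$, then $\rdet=(k+1)^{k+1}/k^k$.
\end{theorem}

Section~\ref{sec:splice} presents Peek Splice, and Section~\ref{sec:taper} treats short latencies. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:num} evaluates the guarantees numerically. The main text contains sketches. Complete proofs are in the supplementary material.

\section{Peek Splice}\label{sec:splice}
Let $V_t$ be the largest reward that any path earns at times $1,\dots,t$, with $V_0=0$. This sequence is non-decreasing, and $V_t=\OPT$ for $t\ge T$. Define the \emph{toll} at time $a\ge1$ by
\[
c_a=V_{a+D}-V_a\ \ge\ 0 .
\]
A decoder that is about to output $\hat y_{a+1}$ knows $V_1,\dots,V_{a+L+1}$. It therefore knows $c_1,\dots,c_{a+m}$.

Peek Splice has two parameters, an integer $b\in[1,m]$ and a real $p>0$. It runs in phases delimited by \emph{checkpoints} $0=a_0<a_1<\cdots$. At checkpoint $a$ it has output $\hat y_1,\dots,\hat y_a$, and it proceeds as follows.
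\begin{enumerate}
\item Choose $s\in[b,m]$ to minimize
\begin{equation}\label{eq:score}
G_a(s)=c_{a+s}+p\sum_{u=s+b}^{m}c_{a+u}.
\end{equation}
The next checkpoint is $a+s$.
\item Take a path $z$ of length $a+s$ with reward $V_{a+s}$.
\item If $a=0$, follow $z$. Otherwise walk from $\hat y_a$ to $z_{a+\Delta}$ in $\Delta$ transitions, and then follow $z$ until time $a+s$. (If $a>0$ and $s<\Delta$, make any $s$ transitions.)
\end{enumerate}
The sum in \eqref{eq:score} discourages short phases, which reveal little new input before another toll is due.

\begin{theorem}\label{thm:splice}
Let $L\ge3D$. Take $p=7/(4m)$, and let $b$ be an integer nearest to $5m/14+3/4$. Then Peek Splice has competitive ratio at most
\[
1+\frac{7D}{4m-7D}\ =\ 1+\frac{7D}{4L+4-11D}.
\]
\end{theorem}
\begin{proof}[Proof (sketch)]
The path $z$ earns at most $V_{a+D}$ in its first $a+D$ steps, and the decoder receives the rest of its reward. So the total loss is at most the sum of the tolls at the checkpoints. Averaging \eqref{eq:score} over $s$ with suitable weights shows that the checkpoints carry at most a fraction $p$ of all tolls. All tolls together amount to at most $D\cdot\OPT$.
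\end{proof}

This bound is smaller than $\rho_{\mathrm{PR}}$ wherever the latter applies, and smaller than $\rho_{\mathrm{PS}}$ whenever $L+1\ge5D$ (Appendix~\ref{app:main}). For $D=1$ it replaces $1+4/(L-7)$ by $1+7/(4L-7)$. The algorithm is also cheap. Peek Search solves a dynamic program over $L+1$ steps for each label, while Peek Splice makes a single forward pass.

\begin{theorem}\label{thm:time}
After preprocessing that depends only on the graph, the algorithm of Theorem~\ref{thm:splice} decodes $T$ observations with $O((T+L)|K|^{n+1})$ operations and $O(L|K|^n)$ words of working memory.
\end{theorem}

\section{Tapered Peek Search}\label{sec:taper}
When $L$ is comparable to $D$, we use the discounting method of \cite{JKKSS,GP}, and we allow the discount factor to decrease along the window. Fix $1\ge q_0\ge\dots\ge q_{L-1}\ge q_L=0$, and put $w_0=1$ and $w_{j+1}=q_jw_j$. At time $t$, \emph{Tapered Peek Search} finds a continuation of its path that maximizes $\sum_{j=0}^Lw_jR_{t+j}$, and it takes the first step of that continuation.

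\begin{theorem}\label{thm:taper}
For $L\ge D$, Tapered Peek Search satisfies $\ON\ge\OPT\cdot\sum_{j=D}^Lw_j(1-q_{j-D})$.
\end{theorem}
\begin{proof}[Proof (sketch)]
The analysis in \cite{GP} compares the new plan with two alternatives: keeping the old plan, and moving to the optimal path at once. We compare it with keeping the old plan for a random number of steps and then moving. The values of successive plans telescope.
\end{proof}

Setting $q_0=\dots=q_{L-1}=\gamma$ gives Peek Search. The sum is then $\gamma^D-\gamma^{L+1}$, which equals $1/\rho_{\mathrm{PS}}$ at $\gamma=(D/(L+1))^{1/m}$, as in \cite{GP}. Tapering can do better. For $D=1$ and $L=2$, the choice $(q_0,q_1)=(5/8,1/2)$ gives the ratio $64/25$, which is below $\rho_{\mathrm{PS}}=3\sqrt3/2$.

\section{Lower Bounds}\label{sec:lower}
All three constructions use a de Bruijn graph, whose states are the words of length $\Delta$ over an alphabet. A reward of order $n$ can then depend on the last $D+1$ letters, so order and diameter play the same role. We pay a reward only when these letters are equal, and a change of letter therefore costs $D$ steps.

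\begin{theorem}\label{thm:rand}
For all $n,\Delta\ge1$, we have $\rrand=1+D/m$ if $L\ge D$, and $\rrand=\infty$ if $L<D$.
\end{theorem}
\begin{proof}[Proof (sketch)]
The upper bound is from \cite{GP}. For the lower bound, a secret letter pays $1$ at each of $L+1$ consecutive times, and each reward reveals one more coordinate of that letter. A letter chosen $L+1$ steps before a reward is unlikely to receive it. So the decoder collects essentially at most $m$ rewards.
\end{proof}

Against a deterministic decoder, the adversary can also adapt the size of the rewards.

\begin{theorem}\label{thm:long}
Let $n,\Delta\ge1$, $L\ge D$ and $h=\lceil(L+1)/D\rceil$. Then
\[
\rdet\ \ge\ \frac1{1-4\theta_h}\ >\ 1+\frac4e\cdot\frac D{L+2D}.
\]
\end{theorem}
\begin{proof}[Proof (sketch)]
The adversary offers a prize every $D$ steps and forces the decoder to miss one among every $h$ consecutive prizes. Prizes grow by the factor $1+1/h$, and they are scaled down each time the adversary observes a miss. Summation by parts bounds the total on offer by a sum with one term per miss. A second order recurrence for the scaling factors lets each missed prize pay for its own term, wherever the misses occur.
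\end{proof}

\begin{theorem}\label{thm:short}
Let $n,\Delta\ge1$, $D\le L<2D$ and $k=\lfloor D/m\rfloor$. Then $\rdet\ge(k+1)^{k+1}/k^k$. Equality holds if $m$ divides $D$.
\end{theorem}
\begin{proof}[Proof (sketch)]
Prizes are spaced so that collecting one rules out the next $k$, which have already been announced. The adversary announces no more once the decoder can collect one. Each prize is at most about $\theta_k$ times the total announced by then.
\end{proof}

For example, at the smallest useful latency $L=D$ the optimal ratio is $(D+1)(1+1/D)^D\sim eD$. The lower bound of \cite{GP} is at most $5/2$ there. We do not claim the value $4$ at $L=D=1$ as new; compare \cite{JKKSS,BEST}. Withholding the reward from the option that the algorithm has just chosen is a standard device, used for instance in \cite{GP,BEST}. The constant $\theta_k$ and the recurrence behind it (Lemma~\ref{lem:rec}) are borrowed from Shearer's threshold for $k$-dependent processes on the integers \cite{She,LSS,MT}.

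\section{Numerical Comparison}\label{sec:num}
Table~\ref{tab:num} evaluates the proved bounds at a few parameter values. We report no experiments on data. For $D=1$, the upper bound improves on \eqref{eq:old} at every $L\ge2$, and at $L=1$ no improvement is possible. Two questions remain open: the exact coefficient between $4/e$ and $7/4$, and the exact deterministic ratio when $m$ does not divide $D$.

\begin{table}[ht]
\centering\small
\caption{Bounds on $\rdet$, rounded outward. For $D=1$, the upper bound at $L=2$ comes from Theorem~\ref{thm:taper}. Those at $L=3$ and $L=10$ come from Corollary~\ref{cor:adm}, with $(b,p)=(2,\frac12)$ and $(4,\frac16)$.}\label{tab:num}
\medskip
\begin{tabular}{rrcccc}
\toprule
$D$ & $L$ & Lower \cite{GP} & Lower (here) & Upper (here) & Upper \cite{GP}\\
\midrule
1 & 2 & 1.700 & 1.729 & 2.560 & 2.599\\
1 & 3 & 1.433 & 1.487 & 2.000 & 2.117\\
1 & 10 & 1.109 & 1.146 & 1.200 & 1.399\\
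1 & 100 & 1.010 & 1.014 & 1.018 & 1.044\\
5 & 5 & 2.104 & 14.929 & 14.930 & 14.930\\
5 & 99 & 1.050 & 1.077 & 1.102 & 1.233\\
\bottomrule
\end{tabular}
\end{table}

\begin{thebibliography}{99}\small
\bibitem{Rab} L.~R. Rabiner. A tutorial on hidden Markov models and selected applications in speech recognition. \emph{Proceedings of the IEEE}, 77(2), 1989.
\bibitem{LMP} J.~Lafferty, A.~McCallum and F.~Pereira. Conditional random fields: Probabilistic models for segmenting and labeling sequence data. In \emph{ICML}, 2001.
\bibitem{Vit} A.~J. Viterbi. Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. \emph{IEEE Transactions on Information Theory}, 13(2), 1967.
\bibitem{SBV} R.~\v{S}r\'amek, B.~Brejov\'a and T.~Vina\v{r}. On-line Viterbi algorithm for analysis of long biological sequences. In \emph{WABI}, 2007.
\bibitem{BR} J.~Bloit and X.~Rodet. Short-time Viterbi for online HMM decoding: Evaluation on a real-time phone recognition task. In \emph{ICASSP}, 2008.
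\bibitem{NVS} M.~Narasimhan, P.~Viola and M.~Shilman. Online decoding of Markov models under latency constraints. In \emph{ICML}, 2006.
\bibitem{JKKSS} T.~S. Jayram, T.~Kimbrel, R.~Krauthgamer, B.~Schieber and M.~Sviridenko. Online server allocation in a server farm via benefit task systems. In \emph{STOC}, 2001.
\bibitem{BEST} E.~Bampis, B.~Escoffier, K.~Schewior and A.~Teiller. Online multistage subset maximization problems. In \emph{ESA}, 2019. arXiv:1905.04162.
\bibitem{GP} V.~K. Garg and T.~Pichkhadze. Online Markov decoding: Lower bounds and near-optimal approximation algorithms. In \emph{NeurIPS}, 2019. arXiv:1810.07301.
\bibitem{BLS} A.~Borodin, N.~Linial and M.~Saks. An optimal on-line algorithm for metrical task system. \emph{Journal of the ACM}, 39(4), 1992.
\bibitem{She} J.~B. Shearer. On a problem of Spencer. \emph{Combinatorica}, 5(3), 1985.
\bibitem{LSS} T.~M. Liggett, R.~H. Schonmann and A.~M. Stacey. Domination by product measures. \emph{Annals of Probability}, 25(1), 1997.
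\bibitem{MT} P.~Mathieu and C.~Temmel. $K$-independent percolation on trees. arXiv:1103.1291, 2011.
\end{thebibliography}

\clearpage
\appendix
\section*{Supplementary Material}
We prove the upper bounds first, then the lower bounds, and finally Theorem~\ref{thm:main}. No proof depends on an outside result.

\section{Peek Splice}
The first lemma is the observation from \cite{GP} that gives the effective diameter its meaning.

\begin{lemma}\label{lem:join}
Let $y$ be a path of length $a$, and let $z$ be a path of length $a'\ge a$. Then $y$ extends to a path of length $a'$ that earns the same reward as $z$ at every time in $[a+D+1,a']$.
\end{lemma}
\begin{proof}
If $a'<a+\Delta$, the interval is empty and any extension works. Otherwise walk from $y_a$ to $z_{a+\Delta}$ in $\Delta$ transitions, and then follow $z$. The reward at time $t$ depends only on the states at times $t-n,\dots,t$. If $t\ge a+D+1$, then $t-n\ge a+\Delta$, so these states agree with those of $z$.
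\end{proof}

The next lemma holds however the checkpoints are chosen.

\begin{lemma}\label{lem:toll}
Let $0=a_0<a_1<\cdots$, and apply steps 2 and 3 of Peek Splice between consecutive checkpoints. Then
\[
\ON\ge\OPT-\sum_{i\ge1}c_{a_i}.
\]
Moreover, $\sum_{a\ge1}c_a\le D\cdot\OPT$.
\end{lemma}
\begin{proof}
The first phase earns $V_{a_1}$. We claim that for $i\ge1$ the phase $[a_i+1,a_{i+1}]$ earns at least
\[
V_{a_{i+1}}-V_{a_i+D}=V_{a_{i+1}}-V_{a_i}-c_{a_i}.
\]
If $a_{i+1}\le a_i+D$, this quantity is at most $0$ and there is nothing to prove. Otherwise, the path $z$ of step 2 earns $V_{a_{i+1}}$ in total, and at most $V_{a_i+D}$ in its first $a_i+D$ steps. By the proof of Lemma~\ref{lem:join}, step 3 receives all the later rewards of $z$. This proves the claim, and summing over the phases gives the first assertion.

For the second, note that $c_a=0$ for $a\ge T$, and
\[
\sum_{a=1}^T(V_{a+D}-V_a)=\sum_{j=1}^D(V_{T+j}-V_j)\le D\cdot\OPT.\qedhere
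\]
\end{proof}

It remains to analyze step 1. Call $(b,p)$ \emph{admissible} if the numbers
\[
\mu_s=p-p^2(s-2b+1)^+,\qquad s\in[b,m],
\]
are non-negative and have sum at least $1$.

\begin{lemma}\label{lem:select}
If $(b,p)$ is admissible, the checkpoints of Peek Splice satisfy $\sum_{i\ge1}c_{a_i}\le p\sum_{a\ge1}c_a$.
\end{lemma}
\begin{proof}
Define the potential $\Phi(a)=p\sum_{u=b}^mc_{a+u}\ge0$. For $u\in[b,m]$, the coefficient of $c_{a+u}$ in $\sum_{s=b}^m\mu_sG_a(s)$ is
\[
\mu_u+p\sum_{s=b}^{u-b}\mu_s\ \le\ \mu_u+p^2(u-2b+1)^+\ =\ p,
\]
because every $\mu_s$ is at most $p$. No other tolls appear. Since $G_a\ge0$ and $\sum_s\mu_s\ge1$, we obtain
\begin{equation}\label{eq:avg}
\min_sG_a(s)\ \le\ \sum_{s=b}^m\mu_sG_a(s)\ \le\ \Phi(a).
\end{equation}
Let $s$ be the minimizer chosen at checkpoint $a$. Then
\[
c_{a+s}+\Phi(a+s)=c_{a+s}+p\sum_{u=s+b}^{s+m}c_{a+u}\ \le\ G_a(s)+p\sum_{u=m+1}^{m+s}c_{a+u}.
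\]
Together with \eqref{eq:avg}, this shows that for every $i\ge0$,
\[
c_{a_{i+1}}+\Phi(a_{i+1})-\Phi(a_i)\ \le\ p\sum_{t=a_i+m+1}^{a_{i+1}+m}c_t .
\]
The ranges on the right partition the integers above $m$. Summing over $i$ gives
\[
\sum_{i\ge1}c_{a_i}\ \le\ \Phi(0)+p\sum_{t>m}c_t\ \le\ p\sum_{t\ge1}c_t.\qedhere
\]
\end{proof}

Lemmas~\ref{lem:toll} and~\ref{lem:select} combine as follows.

\begin{corollary}\label{cor:adm}
If $(b,p)$ is admissible, Peek Splice satisfies $\ON\ge(1-pD)\,\OPT$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:splice}]
Since $L\ge3D$, we have $m\ge2D+1\ge3$. Hence $p\le7/12$ and $pD<1$. Also $1\le b\le5m/14+5/4\le m$. By Corollary~\ref{cor:adm}, it suffices to check admissibility. Put
\[
d=m-2b+2,\qquad d^*=\frac{1+p}{2p}=\frac{2m}7+\frac12 .
\]
Then $d-d^*=2(5m/14+3/4-b)$, so $|d-d^*|\le1$. As $d^*>1$, the integer $d$ is positive. The smallest weight is
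\[
\mu_m=p\big(1-p(d-1)\big)\ \ge\ p(1-pd^*)=\frac{p(1-p)}2\ >\ 0 .
\]
There are $m-b+1=(m+d)/2$ weights. Completing the square in $d$, we find
\begin{align*}
\sum_{s=b}^m\mu_s&=\frac{p(m+d)}2-\frac{p^2d(d-1)}2
=\frac{pm}2+\frac{(1+p)^2}8-\frac{p^2}2(d-d^*)^2\\
&\ge\frac78+\frac{(1+p)^2}8-\frac{p^2}2=1+\frac{p(2-3p)}8\ \ge\ 1 .
\end{align*}
The ratio is therefore at most $1/(1-pD)=1+7D/(4m-7D)$.
\end{proof}

\section{Efficient Implementation}
\begin{proof}[Proof of Theorem~\ref{thm:time}]
Precompute a walk of $\Delta$ transitions for each ordered pair of states. As each $R_t$ arrives, perform one step of the Viterbi recursion. That is, for each $n$-tuple of states, compute the best reward of a path of length $t$ ending in that tuple, together with a backpointer. This takes $O(|K|^{n+1})$ operations, and it yields $V_t$ and a tuple attaining $V_t$. Keep these data for the last $L+1$ values of $t$ only.

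At checkpoint $a$, the stored times are $a+1,\dots,a+L+1$. Suffix sums give all the values $G_a(s)$ in $O(m)$ operations. Step 3 uses $z$ only at times in $[a+1,a+s]$, and this part is recovered from $O(m)$ stored backpointers. Each phase lasts at least $b\ge5m/14$ steps, so the work at checkpoints is $O(1)$ per step.
\end{proof}

\section{Tapered Peek Search}
\begin{proof}[Proof of Theorem~\ref{thm:taper}]
Let $r_t^*$ and $\hat r_t$ be the rewards at time $t$ of a fixed optimal path and of the decoder. Extend both paths past $T$ with zero rewards. Let $P_t$ be the plan chosen at time $t$, let $R_s(P_t)$ be its reward at time $s$, and put $M_t=\sum_{j=0}^Lw_jR_{t+j}(P_t)$. Set $w_j=0$ for $j>L$. Define $\beta_j=w_j(1-q_{j-D})$ for $j\in[D,L]$, and $\beta_j=0$ for all other $j\ge0$. Since the $q_j$ are non-increasing,
\begin{equation}\label{eq:beta}
\beta_j\le w_j-w_{j+1}\qquad\text{for all }j\ge0 .
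\end{equation}

Fix $t\ge2$, and draw $\kappa\in[0,L]$ with $\Pr[\kappa>j]=q_j$. Consider the continuation that follows $P_{t-1}$ through time $t+\kappa-1$ and then joins the optimal path by Lemma~\ref{lem:join}. At time $t+j$ it earns $R_{t+j}(P_{t-1})$ if $j<\kappa$, and $r^*_{t+j}$ if $j\ge\kappa+D$. Its weighted reward is at most $M_t$. Taking expectations gives
\[
M_t\ \ge\ \sum_{j=0}^{L-1}w_jq_jR_{t+j}(P_{t-1})+\sum_j\beta_jr^*_{t+j}\ =\ M_{t-1}-\hat r_{t-1}+\sum_j\beta_jr^*_{t+j}.
\]
At time $1$ the optimal path itself is a candidate, so $M_1\ge\sum_jw_jr^*_{1+j}$. Also $M_{T+1}=0$. Summing over $t\in[2,T+1]$ yields
\[
\ON\ \ge\ \sum_{s=1}^Tr_s^*\Big(w_{s-1}+\sum_{j\le s-2}\beta_j\Big).
\]
By \eqref{eq:beta}, $w_{s-1}\ge\sum_{j\ge s-1}\beta_j$. So every $r_s^*$ has coefficient at least $\sum_j\beta_j$.
\end{proof}

\section{Lower Bounds}
Write $H=L+1=m+D$. We may assume $L\ge D-1$, because the case $L<D$ of Theorem~\ref{thm:rand} follows from the case $L=D-1$.

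\subsection{The graph}
Let $\Sigma$ be a finite alphabet with at least two letters, and let $K=\Sigma^\Delta$. A transition deletes the first letter of a word and appends any letter. Every word can be reached from every word in exactly $\Delta$ transitions, and two distinct constant words need that many. So the diameter is $\Delta$. Fix any initial history.

A path is specified by its sequence of appended letters $\sigma_1,\sigma_2,\dots$, which is arbitrary. For $t>D$, the states $y_{t-n},\dots,y_t$ determine $\sigma_{t-D},\dots,\sigma_t$. Any non-negative function of these letters is thus a valid reward of order $n$.

Let $\hat\sigma_t$ be the decoder's letters. Let $\ell(t)$ be the largest $\ell\le t$ with $\hat\sigma_{t-\ell+1}=\dots=\hat\sigma_t$. Call time $t$ \emph{productive} if $D+1\le\ell(t)\le H$. Whether $t$ is productive depends only on the outputs up to time $t$.

\begin{lemma}\label{lem:chain}
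If $t_1<\dots<t_r$ are productive and $t_{j+1}-t_j\le D$ for all $j<r$, then $t_r-t_1\le m-1$.
\end{lemma}
\begin{proof}
The letters are constant on $[t_{j+1}-D,t_{j+1}]$, and this interval contains $t_j$. Hence $\ell(t_{j+1})=\ell(t_j)+t_{j+1}-t_j$. It follows that $t_r-t_1=\ell(t_r)-\ell(t_1)\le H-(D+1)=m-1$.
\end{proof}

\subsection{Randomized decoders}
\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Take $\Sigma=\{1,\dots,N\}^H$ with $N\ge2$, and $T=2H$. Draw a secret letter $\xi\in\Sigma$ uniformly. Rewards vanish up to time $H$. At time $t=H+j$, where $j\in[1,H]$, the reward is $1$ if $\sigma_{t-D}=\dots=\sigma_t$ and this letter agrees with $\xi$ in its first $j$ coordinates. Otherwise the reward is $0$. The path that always appends $\xi$ shows that $\OPT=H$.

Fix a deterministic decoder. At most $m$ times in $[H+1,2H]$ are productive. Indeed, if successive productive times in this interval are all within $D$ of each other, this follows from Lemma~\ref{lem:chain}. If not, the interval contains at least $D$ unproductive times, which leaves at most $H-D=m$.

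Suppose that the decoder earns a reward at an unproductive time $H+j$. Then $\ell(H+j)>H$, so $\hat\sigma_j=\hat\sigma_{H+j}$, and the $j$th coordinate of $\hat\sigma_j$ equals $\xi_j$. But $\hat\sigma_j$ is a function of $R_1,\dots,R_{H+j-1}$, and hence of $\xi_1,\dots,\xi_{j-1}$. So this event has probability at most $1/N$, and $\mathbb E_\xi[\ON]\le m+H/N$.

Averaging over the random bits, every randomized decoder has some $\xi$ on which its expected reward is at most $m+H/N$. Letting $N\to\infty$ gives $\rrand\ge H/m=1+D/m$ if $m\ge1$, and $\rrand=\infty$ if $m=0$.

The matching upper bound of \cite{GP} also follows from Lemma~\ref{lem:toll}. Choose $a_1$ uniformly from $[1,H]$, and set $a_{i+1}=a_i+H$ for $i\ge1$. Steps 2 and 3 then need latency at most $L$. Each positive time is a checkpoint with probability $1/H$, so $\mathbb E[\ON]\ge(1-D/H)\,\OPT$.
\end{proof}

\subsection{Two tools for deterministic decoders}
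The reward $R_t$ is first shown to the decoder after it has output $\hat y_{t-H}$. Against a deterministic decoder we may therefore define $R_t$ recursively from the outputs up to time $t-H$. The result is an ordinary fixed input.

\begin{lemma}\label{lem:prize}
Fix a deterministic decoder on the graph above. Suppose that a prize $v_t\ge0$ is specified for each $t\in[H+1,T]$ as a function of the outputs up to time $t-H$. Then there is an input on which
\[
\ON\le\sum_{t\ \mathrm{productive}}v_t\qquad\text{and}\qquad\OPT\ge\Big(1-\frac1{|\Sigma|}\Big)\sum_tv_t .
\]
\end{lemma}
\begin{proof}
For $t>H$, let the reward be $v_t$ if $\sigma_{t-D}=\dots=\sigma_t\ne\hat\sigma_{t-H}$. All other rewards are $0$. If the decoder meets this condition, then $D+1\le\ell(t)\le H$, which gives the first bound. The path that always appends the letter $\alpha$ earns $v_t$ whenever $\alpha\ne\hat\sigma_{t-H}$. Averaging over $\alpha\in\Sigma$ gives the second bound.
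\end{proof}

The following fact is classical \cite{She,LSS}. We include its short proof.

\begin{lemma}\label{lem:rec}
Let $k\ge1$ and $q>\theta_k$. There are an integer $J\ge1$ and a non-increasing sequence $(\pi_j)_{j\in\mathbb Z}$ such that $\pi_j=1$ for $j\le0$, $\pi_j>0$ for $j<J$, $\pi_j=0$ for $j\ge J$, and
\[
\pi_{j-1}-\pi_j\le q\,\pi_{j-k-1}\qquad\text{for all }j .
\]
\end{lemma}
\begin{proof}
For $j\ge1$, put $\pi_j=(\pi_{j-1}-q\pi_{j-k-1})^+$. We need only show that this sequence reaches $0$. Suppose it does not. The ratios $z_j=\pi_j/\pi_{j-1}$ are then positive, equal $1$ for $j\le0$, and satisfy
\[
z_j=1-\frac q{z_{j-1}\cdots z_{j-k}}\qquad(j\ge1).
\]
We have $z_1\le z_0$, and the right side increases in each of its arguments. By induction, $(z_j)$ is non-increasing. Its limit $z$ satisfies $0\le z\le1$ and $z^k(1-z)=q$. This is impossible, since the maximum of $z^k(1-z)$ on that range is $\theta_k$.
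\end{proof}

\subsection{Long latency}
\begin{proof}[Proof of Theorem~\ref{thm:long}]
Fix $q>1/4=\theta_1$, and take $(\pi_j)$ and $J$ from Lemma~\ref{lem:rec} with $k=1$. Put $\lambda=1+1/h$ and $I=(J+1)h$. Prizes are offered only at the times $\tau_i=H+iD$ for $i\in[1,I]$, and $T=\tau_I$. Call index $i$ a \emph{miss} if $\tau_i$ is not productive. Let $\nu(i)$ be the number of misses smaller than $i-h$, and set
\[
v_{\tau_i}=\lambda^i\,\pi_{\nu(i)} .
\]
Since $hD\ge H$, this prize depends only on the outputs up to time $\tau_i-H$. So Lemma~\ref{lem:prize} applies.

\emph{Misses are frequent.} Any $h$ consecutive indices include a miss. Otherwise Lemma~\ref{lem:chain} would give $(h-1)D\le m-1$, whereas $(h-1)D\ge H-D=m$. Write the misses as $i_1<i_2<\cdots$. There are at least $J$ of them, and $i_j-i_{j-1}\le h$ for $j\ge2$.

\emph{The missed prizes.} For $j\ge2$ we have $i_{j-1}\ge i_j-h$, so $\nu(i_j)\le j-2$. For $j=1$ we have $\nu(i_1)=0$ and $\pi_0=\pi_{-1}$. As $\pi$ is non-increasing, the prizes at the misses add up to at least
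\[
W=\sum_{j=1}^J\lambda^{i_j}\pi_{j-2}.
\]

\emph{All prizes.} Let $S=\sum_iv_{\tau_i}$, which is positive because $v_{\tau_1}=\lambda$. We have $\pi_{\nu(i)}=\sum_{j=\nu(i)+1}^J(\pi_{j-1}-\pi_j)$. Also, for $j\in[1,J]$, the condition $j>\nu(i)$ is equivalent to $i\le i_j+h$. Exchanging the two sums gives
\[
S\ \le\ \sum_{j=1}^J(\pi_{j-1}-\pi_j)\sum_{i=1}^{i_j+h}\lambda^i
\ \le\ \sum_{j=1}^Jq\,\pi_{j-2}\,\frac{\lambda^{i_j+h+1}}{\lambda-1}\ =\ \frac q{\theta_h}\,W,
\]
where we used $(\lambda-1)/\lambda^{h+1}=\theta_h$.

By Lemma~\ref{lem:prize}, $\ON\le S-W\le(1-\theta_h/q)S$ and $\OPT\ge(1-1/|\Sigma|)S$. Letting $q\downarrow1/4$ and $|\Sigma|\to\infty$ gives $\rdet\ge1/(1-4\theta_h)$. Here $4\theta_h<1$ because $h\ge2$. Finally,
\[
\theta_h=\frac{(1+1/h)^{-h}}{h+1}>\frac1{e(h+1)}\qquad\text{and}\qquad h+1\le\frac{L+2D}D .
\]
Since $1/(1-4\theta_h)\ge1+4\theta_h$, the second inequality of the theorem follows.
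\end{proof}

\subsection{Short latency}
\begin{proof}[Proof of Theorem~\ref{thm:short}]
Here $1\le m\le D$, so $k\ge1$ and $D/k\ge m$. The times $\tau_i=H+\lfloor iD/k\rfloor$, for $i\ge1$, satisfy
\[
\tau_{i+1}-\tau_i\ge m,\qquad\tau_{i+k}-\tau_i=D,\qquad\tau_{i+k+1}-\tau_i\ge H .
\]
By the first two relations and Lemma~\ref{lem:chain}, if $\tau_i$ is productive, then $\tau_{i+1},\dots,\tau_{i+k}$ are not.

Fix $q>\theta_k$, take $(\pi_j)$ and $J$ from Lemma~\ref{lem:rec}, and let $T=\tau_J$. Put $u_i=\pi_{J-i}-\pi_{J-i+1}\ge0$ for $i\ge1$. Then $u_i=0$ for $i>J$, and
\begin{equation}\label{eq:u}
u_1+\dots+u_i=\pi_{J-i}>0,\qquad u_i\le q\,\pi_{J-i-k}=q\,(u_1+\dots+u_{i+k}).
\end{equation}
Offer the prize $u_i$ at time $\tau_i$, unless $\tau_{i'}$ is productive for some $1\le i'\le i-k-1$. All other prizes are $0$. By the third relation above, Lemma~\ref{lem:prize} applies.

Let $S\ge u_1>0$ be the sum of the prizes. If none of $\tau_1,\dots,\tau_J$ is productive, then $\ON=0$. Otherwise let $\tau_i$ be the first productive one. Then $S=u_1+\dots+u_{i+k}$, and the only prize that the decoder can collect is $u_i$. By \eqref{eq:u}, $\ON\le qS$ in both cases. Letting $q\downarrow\theta_k$ and $|\Sigma|\to\infty$ gives $\rdet\ge1/\theta_k$.

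If $D=km$, then $L+1=(k+1)m$, and $\rho_{\mathrm{PS}}=(k+1)(1+1/k)^k=1/\theta_k$. This ratio is attained by Theorem~\ref{thm:taper} with a constant discount factor.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Theorems~\ref{thm:splice}, \ref{thm:rand}, \ref{thm:long} and~\ref{thm:short} give every assertion except the bound $\rdet\le1+7D/(2m)$. To prove it, put $x=m/D$. Then $\rho_{\mathrm{PS}}=1+f(x)/x$, where
\[
f(x)=(1+x)^{1+1/x}-x .
\]
We first show that $f$ is non-decreasing for $x>0$. Let $u=\ln(1+x)$. Then $u\le2\sinh(u/2)=x/\sqrt{1+x}$. Using this and $e^{u/x}\ge1+u/x$, we get
\[
f'(x)+1=(1+x)\,e^{u/x}\,\frac{x-u}{x^2}\ \ge\ \frac{(1+x)(x^2-u^2)}{x^3}\ \ge\ 1 .
\]
Since $1.49<5^{1/4}<1.5$, we have $3.45<f(4)<3.5$.

If $x\le4$, Theorem~\ref{thm:taper} gives $\rdet\le\rho_{\mathrm{PS}}\le1+f(4)/x<1+7/(2x)$. If $x\ge4$, then $L\ge5D-1\ge3D$, and Theorem~\ref{thm:splice} gives
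\[
\rdet\ \le\ 1+\frac7{4x-7}\ \le\ 1+\frac{28}{9x}\ <\ 1+\frac7{2x}.
\]
This proves Theorem~\ref{thm:main}. \qed

\medskip
The same computation justifies the comparisons in Section~\ref{sec:splice}. If $L+1\ge5D$, then $x\ge4$ and $28/9<f(4)\le f(x)$, so the bound of Theorem~\ref{thm:splice} is smaller than $\rho_{\mathrm{PS}}$. If $L\ge8D$, it is also smaller than $\rho_{\mathrm{PR}}$, because $\frac74D<2D(D+1)$ and $L+1-\frac{11}4D>L+1-8D>0$.

\end{document}
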